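# Frozen ZIN: When Can One Inferred Partition Replace the Adversary?

Claude

*Autonomous unpublished manuscript*

## Abstract

ZIN learns invariant features against an adversary that divides the data into $K$ environments using auxiliary information. Its guarantee lets the adversary choose a new partition for every feature extractor, while its implementation infers one partition and freezes it. We ask what freezing costs. Suppose that each of $N$ spurious features incurs invariance penalty at least $C$ under its own two-environment partition. We find a sharp threshold at $K=N+1$. From this number on, one partition gives every spurious feature a penalty of order $C\min\{1,(\log K)/N\}$, which is optimal up to universal constants. Below it, the worst-case penalty is quadratic in $C$. Its order is $C^2/N^2$ for two environments, and $C^2(\log K)/N$ for $K\ge5$ and large $N$. Under bounded covariate shift the threshold stays in place, but the exponent $2$ becomes $1+1/(2K-2)$. All our counterexamples satisfy the hypotheses of ZIN's identifiability theorem.

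## 1 Introduction

Invariant learning discards features whose relation to the label changes across environments [2, 3]. When environment labels are missing, Lin, Zhu, Tan and Cui [1] infer them from an auxiliary variable $Z$, such as time or location. Their method, ZIN, minimizes over feature extractors and maximizes over partitions of $Z$. If each spurious feature incurs penalty at least $C$ under some partition, then a penalty weight of order $1/C$ identifies the invariant features.

This guarantee singles out no partition. At the invariant solution every partition has penalty zero, and different spurious features may be rejected by different partitions. Yet the training procedure in [1, Appendix C] fixes one partition after a first stage, as does EIIL [4]. We therefore ask whether there is a good partition to freeze, and how many environments it needs.

Call the smallest penalty that a partition gives to any of the $N$ spurious features its *margin*. In the worst case, the penalty weight needed for identification is inversely proportional to the margin. We obtain the following values for the best margin in the worst case.

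| Number of frozen environments | Margin |
|---|---|
| $K\ge N+1$ | $\asymp C\min\{1,(\log K)/N\}$ |
| $2\le K\le N$ | between $C^2/(32N^2)$ and $256NC^2$ |
| $K=2$ | $\asymp C^2/N^2$ |
| $K\ge5$ and $N\ge72K\log(K/C)$ | $\asymp C^2(\log K)/N$ |

Thus a weight of order $1/C$ needs two environments if the partition may adapt, and exactly $N+1$ if it is frozen. Section 4 gives the impossibility results, and Section 5 gives the matching constructions.

## 2 Related Work

The number of environments has mostly been studied when the environments are given. Arjovsky et al. [3] require linearly many for linear invariant risk minimization. In a Gaussian model, Rosenfeld et al. [5] locate a threshold just above the spurious dimension, and Chen et al. [6] reach logarithmically many with another algorithm. Zhou et al. [7] give recent diversity conditions. Our threshold resembles that of [5] but has a different cause. Here two soft environments always suffice for identification, and the threshold concerns the strength of the penalty.

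Methods that infer environments include [1, 4, 8]. The effect of $K$ is examined experimentally in [1]. We know of no earlier bounds on the loss caused by freezing the partition.

The closest information-theoretic results are those of Bhatt et al. [9] and Pensia et al. [10]. They quantize an observation so as to preserve one mutual information or divergence, and the loss is logarithmic for a binary label. We must preserve $N$ conditional mutual informations at once, and the loss can be polynomial. Like theirs, our example for Theorem 3 spreads the signal over many scales.

Our proofs borrow several ideas. For $K=2$ we apply Ball's plank theorem [11]. For $K=5$ we maximize a product, as in the proofs of the complex plank theorem [12, 13], and use a second-order argument on spheres in the spirit of [15]. A gap between $N^2$ and $N$ also appears in real and complex quadratic optimization [14]. For $K=N+1$ we use the counting argument of Kővári, Sós and Turán [16], in a manner related to biclique covers [17].

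## 3 Preliminaries

We use the feature selection setting of [1, Section 5.2] at the population level, with cross-entropy loss and unrestricted classifiers. The label $Y$ takes finitely many values. The features consist of an invariant block $X_{S_v}$ and spurious features $X_1,\dots,X_N$, where $N\ge2$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

A *partition* is a map $\rho=(\rho_1,\dots,\rho_K)$ from values of $Z$ to the probability simplex. It is *hard* if its entries are $0$ or $1$. Draw the environment $E$ from $\rho(Z)$, independently of $(X,Y)$ given $Z$. Once all classifiers are optimized, the ZIN objective of a feature mask $S$ is
$$\mathcal L(S,\rho)=H(Y\mid X_S)+\lambda\,\Pi(X_S,\rho),\qquad \Pi(W,\rho)=I(Y;E\mid W).$$
The hypotheses of [1] take the following form. We read the first as holding for every partition.

**Assumption 1.** For some $\delta>0$, $\Pi(X_S,\rho)\ge\delta\,\Pi(X_j,\rho)$ whenever $S$ contains a spurious index $j$.

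**Assumption 2.** Adding a feature to a mask $S$ strictly decreases $H(Y\mid X_S)$.

**Condition 1.** $\Pi(X_{S_v},\rho)=0$ for every $\rho$.

**Condition 2.** For each $j\in[N]$, some two-environment partition, called a *witness*, gives $\Pi(X_j,\rho)\ge C>0$.

The proof of [1, Theorem 2] shows that $S_v$ uniquely minimizes $\sup_\rho\mathcal L(S,\rho)$ when $\lambda>H(Y)/(\delta C)$. For a frozen partition, $C$ is replaced by the margin
$$\operatorname{mar}(\rho)=\min_{j\in[N]}\Pi(X_j,\rho).$$

**Proposition 1.** *Under Assumptions 1–2 and Condition 1, if $\lambda\delta\operatorname{mar}(\rho)>H(Y)$, then $S_v$ uniquely minimizes $\mathcal L(\cdot,\rho)$.*

The argument is that of [1]. A mask with a spurious feature has value above $H(Y)\ge\mathcal L(S_v,\rho)$, and a proper subset of $S_v$ loses by Assumption 2.

Let $M_K(N,C)$ be the infimum of $\sup_\rho\operatorname{mar}(\rho)$ over all problems satisfying Condition 2, where $\rho$ has $K$ environments.

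## 4 Impossibility Results

All our counterexamples come from one construction. Take a pair $(Z,V)$ with $V\in\{-1,0,1\}^N$, such that $V$ and $-V$ have the same law. Independently of this pair and of each other, generate the following.

- The pair $(X_0,Y)$. The invariant feature $X_0$ is $0$ with probability $1/2$ and a fair sign otherwise. The label equals $X_0$ if $X_0\neq0$, and is a fair sign otherwise.
- A set $T$, which is $\varnothing$, $[N]$ or a uniform singleton, each with probability $1/3$.

The spurious features are $X_j=2Y$ for $j\in T$ and $X_j=YV_j$ for $j\notin T$. With $0/0=0$, put
$$\chi_j(\rho)=\sum_{k=1}^K\frac{(\mathbb E[\rho_k(Z)V_j])^2}{\mathbb E[\rho_k(Z)|V_j|]}.\tag{1}$$

**Lemma 1.** *This problem satisfies Assumptions 1–2 with $\delta=1/4$, and Condition 1. Moreover,*
$$\chi_j(\rho)/4\le\Pi(X_j,\rho)\le\chi_j(\rho).$$
*If $\lambda\operatorname{mar}(\rho)<(\log2)/3$, then a mask containing a spurious feature has a smaller value of $\mathcal L(\cdot,\rho)$ than $S_v=\{0\}$.*

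We first show that the obvious partition to freeze can fail completely.

**Example.** Let $K=N=2$ and let $Z_1,Z_2$ be independent fair signs. Set $V_1=Z_1$ and $V_2=Z_2\xi$, where $\xi$ is an independent sign of mean $1/2$. Follow the two-stage procedure of [1], with the exact penalty in place of its gradient surrogate. Risk minimization selects all features, so the first stage maximizes the penalty of the full mask, which is $I(Y;E,YV)/6$.

The maximum $(\log2)/6$ is attained exactly when no environment contains two opposite values of $V$. This forces $E=Z_1$ up to relabeling. But then $\chi_2=0$, and the second stage fails for every $\lambda$.

The next theorem applies to every way of choosing the partition.

**Theorem 1.** *Let $0<C\le1/144$ and $K\ge2$. In each case below, some problem of the above form satisfies Condition 2, and every $K$-environment partition obeys the stated bound.*

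*(a) For every $K$, $\operatorname{mar}(\rho)\le4C\min\{1,2(\log K)/N\}$.*

*(b) If $K\le N$, then $\operatorname{mar}(\rho)\le256NC^2$.*

*(c) If $K=2$, then $\operatorname{mar}(\rho)\lesssim C^2/N^2$.*

*(d) If $N\ge72K\log(K/C)$, then $\operatorname{mar}(\rho)\lesssim C^2(\log K)/N$.*

Proofs are in Appendices A.1 and A.2. In (b), each feature is rare but reliable in its own region of $Z$, and is frequent noise elsewhere. Its penalty is linear in $C$ only if some environment nearly excludes all other regions. This uses one environment per feature, and one more must hold the remaining data.

## 5 Learning Invariance with a Frozen Partition

### 5.1 Method

For a bounded function $f$ of $Z$, define
$$\Delta_jf=\mathbb E[f\mid X_j,Y]-\mathbb E[f\mid X_j],\qquad Q_j(f)=\mathbb E(\Delta_jf)^2.$$
The witnesses can be taken hard (Appendix A.3). We use two main constructions.

**Five environments.** Fix finitely many cells that refine all witnesses. Assign a unit vector $U=(U^1,\dots,U^4)\in\mathbb R^4$ to each cell, and locally maximize
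$$\sum_{j=1}^N\log Q_j(U),\qquad\text{where } Q_j(U)=\sum_{l=1}^4Q_j(U^l).\tag{2}$$
Then freeze $\rho_k=(1+\langle U,e_k\rangle)/5$, where $e_1,\dots,e_5$ are the unit vertices of a regular simplex centered at the origin.

**$N+1$ environments.** For each feature we identify a region of $Z$ in which every point contributes to its penalty. We then build environments greedily inside intersections of these regions, so that one environment can serve several features. Appendix A.4 gives the rule. Sharing environments gains a factor $\log N$ over giving each feature a $1/N$ share of the data.

The learner need not know which features are spurious. It can include every coordinate that has a witness, at the cost of replacing $N$ by the total number of features. By Condition 1, this never penalizes $S_v$.

### 5.2 Sufficient and Necessary Numbers of Environments

**Theorem 2.** *Assume only Condition 2.*

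*(a) If $K\ge N+1$, some partition has margin $\gtrsim C\min\{1,(\log K)/N\}$.*

*(b) Some two-environment partition has margin at least $C^2/(32N^2)$.*

*(c) Every local maximizer of (2) with finite value gives margin at least $C^2/(3840N)$. If $5\le K\le N$, some partition has margin $\gtrsim C^2(\log K)/N$.*

A proof is given in Appendices A.3–A.5. Combining Theorems 1 and 2 gives our main result.

**Corollary 1 (Cost of freezing).** *For $N\ge2$ and $0<C\le1/144$, $M_K(N,C)$ obeys the table in Section 1. In particular, for fixed $N$ and $K$, as $C\to0$,*
$$M_K(N,C)=\begin{cases}\Theta(C^2),&2\le K\le N,\\ \Theta(C),&K\ge N+1.\end{cases}$$

For binary labels and $\delta=1/4$, Proposition 1 and Lemma 1 show that the worst-case weight needed with a frozen partition has the reciprocal orders.

The corollary also describes the game. Let $2\le K\le N$ and consider the problem of Theorem 1(b), with
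$$\frac{4\log2}{C}<\lambda<\frac{\log2}{768NC^2}.$$
The minimax problem is solved uniquely by $S_v$, but $S_v$ is a best response to no partition. Hence the game has no saddle point in this range.

### 5.3 Bounded Covariate Shift

In Theorem 1(b), the law of each spurious feature changes greatly with $Z$. Say that covariate shift is *bounded by $\kappa\ge1$* if
$$\kappa^{-1}\mathbb Ef(Z)\le\mathbb E[f(Z)\mid X_j]\le\kappa\,\mathbb Ef(Z)$$
for all $j\in[N]$ and $f\ge0$. Define $M^\kappa_K(N,C)$ as before, but over such problems only.

**Theorem 3.** *For fixed $N$, $K$ and $\kappa$, as $C\to0$,*
$$M_K^\kappa(N,C)=\begin{cases}\Theta\big(C^{1+\frac1{2K-2}}\big),&2\le K\le N,\\ \Theta(C),&K\ge N+1.\end{cases}$$

The proof is in Appendix A.6. With the default $K=2$ of [1], the margin can fall to order $C^{3/2}$ even when each spurious feature is independent of $Z$.

### 5.4 Choice Between Soft and Hard Partitions

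Rounding a soft partition to environment labels can destroy identification.

**Proposition 2.** *Under Condition 2, if $N<\binom{K+1}2$, some hard partition with at most $K$ environments has positive margin. If $N\ge\binom{K+1}2$, there is a problem satisfying Assumptions 1–2 and Conditions 1–2 in which every such partition has margin zero.*

See Appendix A.7. In summary, a positive margin is guaranteed by two soft environments or about $\sqrt{2N}$ hard ones, while a margin proportional to $C$ requires $N+1$.

## 6 Concluding Remarks

One inferred partition can always replace ZIN's adversary if the penalty weight is large enough. In the worst case, the weight keeps its order $1/C$ exactly when there are more environments than spurious features.

Our results concern the exact population penalty. We do not analyze sampling error or the gradient surrogate, and we report no experiments. The exponent of $C$ is determined for every $N$ and $K$. The bounds proved here do not determine the dependence on $N$ when $K\in\{3,4\}$, or when $5\le K\le N<72K\log(K/C)$.

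## A Proofs

### A.1 Proof of Lemma 1

The features in a mask $S$ reveal $Y$ unless $T\cap S=\varnothing$ and, when $0\in S$, also $X_0=0$. This exceptional event is determined by $X_S$ and is independent of $(Y,V,E)$. Its probability is
$$w_S=2^{-\mathbf 1\{0\in S\}}\,\mathbb P(T\cap S=\varnothing)\ge1/6.$$
By symmetry, $YV$ is independent of $Y$. Therefore
$$H(Y\mid X_S)=w_S\log2,\qquad\Pi(X_S,\rho)=w_S\,I(Y;E,YV_{S\setminus\{0\}}).$$
The last mutual information increases with $S$, and $w_{\{j\}}\in[1/2,2/3]$ for $j\in[N]$. This gives Assumption 1 with $\delta=1/4$. Assumption 2 holds because $w_S$ strictly decreases in $S$. Condition 1 holds because $(X_0,Y)$ is independent of $Z$.

Put $\psi_k=\mathbb E[\rho_kV_j]$ and $v_k=\mathbb E[\rho_k|V_j|]$. Given $E=k$ and $YV_j=\pm1$, the label has mean $\pm\psi_k/v_k$. Given $E=k$ and $YV_j=0$, it has mean zero. Hence
$$I(Y;E,YV_j)=\sum_kv_k\,\eta(\psi_k/v_k),$$
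where $\eta(x)\in[x^2/2,x^2]$ is $\log2$ minus the entropy of a sign with mean $x$. This proves the two bounds.

Finally,
$$\mathcal L(\{0,j\},\rho)-\mathcal L(\{0\},\rho)=\tfrac12\big[\lambda\Pi(X_j,\rho)-(1-w_{\{j\}})\log2\big],$$
which is negative when $\lambda\Pi(X_j,\rho)<(\log2)/3$. ∎

### A.2 Proof of Theorem 1

By Lemma 1, it suffices to find witnesses with $\chi_j\ge4C$ and to bound $\min_j\chi_j$. The coordinates of $V$ are independent given $Z$. To *thin* a sign means to keep it with probability $\epsilon$ and replace it by $0$ otherwise. In each case the law of $V$ is symmetric, by a sign change or a half-turn of $Z$.

**(a)** Let $Z$ be uniform on $\{\pm1\}^N$, and let $V_j$ be $Z_j$ thinned with $\epsilon=4C$. Then $\chi_j=\epsilon\,\mathbb E(\mathbb E[Z_j\mid E])^2$, so $E=Z_j$ is a witness. Pinsker's inequality gives $\chi_j\le\epsilon\min\{1,2I(Z_j;E)\}$. By independence, $\sum_jI(Z_j;E)\le I(Z;E)\le\log K$.

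**(b)** If $C>1/(16N)$, use (a). Otherwise put $a=1/(2N)$ and $\epsilon=16NC$. Let $Z=(J,\sigma)$, where $\mathbb P(J=0)=1/2$, $\mathbb P(J=j)=a$ for $j\in[N]$, and $\sigma$ is an independent fair sign. Let $V_j$ be $\sigma$ thinned if $J=j$, and a fresh fair sign otherwise. Splitting off $\{J=j,\sigma=1\}$ gives $\chi_j\ge a\epsilon/2=4C$.

Fix $\rho$ and put $m_{ik}=\mathbb E[\rho_k\mathbf 1\{J=i\}]$. Then
$$|\mathbb E[\rho_kV_j]|\le\epsilon m_{jk},\qquad\mathbb E[\rho_k|V_j|]\ge\sum_{i\ne j}m_{ik}.$$
Give each environment $k$ one *owner*, an index $i\in[N]$ maximizing $m_{ik}$. If $j$ does not own $k$, the $k$th term of (1) is at most $\epsilon^2m_{jk}$. These terms sum to at most $a\epsilon^2$.

If some $j$ owns nothing, then $\chi_j\le a\epsilon^2$. Otherwise $K=N$ and each $j$ owns exactly one environment. Choose $k$ with $m_{0k}\ge1/(2N)=a$, and let $j$ be its owner. The $k$th term is at most $(\epsilon a)^2/a$. In both cases $\chi_j\le2a\epsilon^2=256NC^2$.

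**(c)** For $N=2$, use (b). Otherwise put $n=\lfloor N/3\rfloor$ and $\epsilon=144C$. Let $Z=(J,\theta)$ be uniform on $\{1,2,3\}\times[0,2\pi)$. For $b\in[3]$ and $l\in[n]$, let $V_{bl}$ be a thinned sign, of mean $\cos(\theta-\pi l/n)$ before thinning, if $J=b$. Let it be a fair sign otherwise. Use the same conditional law as $V_{11}$ for any leftover coordinates. Splitting off $\{J=b,\ \cos(\theta-\pi l/n)\ge1/2\}$, which has probability $1/9$, gives $\chi_{bl}\ge\epsilon/36=4C$.

Define $m_{bk}$ and owners as in (b). Some $b$ owns neither environment, so $\mathbb E[\rho_k|V_{bl}|]\ge m_{bk}$ for all $k,l$. The numbers $u_k=\mathbb E[\rho_ke^{\mathrm i\theta}\mathbf 1\{J=b\}]$ satisfy $u_1=-u_2$ and $|u_k|\le m_{bk}$. One of the directions $\pi l/n$ is within $\pi/(2n)$ of being perpendicular to $u_1$. For this $l$,
$$|\mathbb E[\rho_kV_{bl}]|=\epsilon\,|\operatorname{Re}(u_ke^{-\mathrm i\pi l/n})|\le\frac{\pi\epsilon m_{bk}}{2n}\qquad(k=1,2).$$
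Thus $\chi_{bl}\le\pi^2\epsilon^2/(12n^2)\lesssim C^2/N^2$.

**(d)** Let $Z$ be uniform on $\{-1,0,1\}^N$ and $\epsilon=12C$. Let $V_j$ be $Z_j$ thinned if $Z_j\ne0$, and a fair sign otherwise. Splitting off $\{Z_j=1\}$ gives $\chi_j\ge\epsilon/3=4C$.

Discard empty environments. Put $m_k=\mathbb E\rho_k$, and let $D_{jk}$ be the relative entropy of $P_{Z_j\mid E=k}$ with respect to the uniform law. Since $P_Z$ is a product and $P_{Z\mid E=k}$ has density at most $1/m_k$,
$$\sum_jD_{jk}\le\log(1/m_k).\tag{3}$$
Say that $k$ *isolates* $j$ if $\mathbb P(Z_j=0\mid E=k)<1/6$.

If $k$ does not isolate $j$, Pinsker's inequality bounds the $k$th term of $\chi_j$ by
$$6\epsilon^2m_k(\mathbb E[Z_j\mid E=k])^2\le12\epsilon^2m_kD_{jk}.$$
By (3), these terms sum over $j$ and $k$ to at most $12\epsilon^2\log K$.

If $k$ isolates $j$, the term is at most $|\mathbb E[\rho_kV_j]|\le\epsilon m_k$, and Pinsker's inequality gives $D_{jk}\ge1/18$. So $k$ isolates at most $18\log(1/m_k)$ features. The environments with $m_k\ge(C/K)^2$ therefore isolate at most $36K\log(K/C)\le N/2$ features in total. Set those features aside. The isolating terms of each other environment sum to at most
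$$18\epsilon m_k\log(1/m_k)\le18\epsilon\sqrt{m_k}\le18\epsilon C/K.$$
Averaging over the remaining features gives
$$\min_j\chi_j\le\frac2N\big(12\epsilon^2\log K+18\epsilon C\big).\qquad∎$$

### A.3 The Contribution of One Environment

For a bounded function $f\ge0$ of $Z$, write $r=\mathbb E[f\mid X_j,Y]$ and $\bar r=\mathbb E[f\mid X_j]$. Define
$$\mathcal I_j(f)=\mathbb E[r\log(r/\bar r)].$$
This functional is nonnegative, convex and positively homogeneous, and $\Pi(X_j,\rho)=\sum_k\mathcal I_j(\rho_k)$.

A function with values in $[0,1]$ is an average of indicators of its level sets. By convexity, each witness can therefore be taken hard. Its two contributions sum to at least $C$, so we may fix indicators $h_j$ with
$$\mathcal I_j(h_j)\ge C/2.\tag{4}$$

**Lemma 2.** *For $0\le f\le1$ and $\Delta=\Delta_jf$,*
$$\tfrac12\mathbb E\big[|\Delta|\log(1+|\Delta|/\bar r)\big]\le\mathcal I_j(f)\le2\,\mathbb E\big[|\Delta|\log(1+|\Delta|/\bar r)\big],\tag{5}$$
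$$Q_j(f)/2\le\mathcal I_j(f)\le\sqrt{8Q_j(f)}.\tag{6}$$
*Moreover, there is a probability density $p_j$ with respect to $P_Z$ such that*
$$\mathcal I_j(f)\ge\tfrac C2\,\mathbb E[fp_j]\quad\text{whenever }f=0\text{ on }\{p_j=0\}.\tag{7}$$

*Proof.* We have $\mathcal I_j(f)=\mathbb E[\bar r\,\varphi(\Delta/\bar r)]$, where $\varphi(x)=\int_0^x\log(1+s)\,ds$. For $x\ge0$, concavity places $\varphi(x)$ between $\frac x2\log(1+x)$ and $x\log(1+x)$. For $-1\le x\le0$, the power series gives $x^2/2\le\varphi(x)\le x^2$. These facts imply (5).

The function $r\mapsto r\log(r/\bar r)-r+\bar r$ vanishes to first order at $\bar r$ and has second derivative at least $1$ on $(0,1]$. This gives the left side of (6). The right side follows from (5) by Cauchy–Schwarz, using $\log^2(1+x)\le x$ and $\mathbb E[|\Delta|/\bar r]\le2$.

For (7), let $R$ be the ratio $r/\bar r$ belonging to $h_j$, with value $1$ where its denominator vanishes. Then $\mathbb E[R\mid X_j]=1$. Put $\ell=\mathbb E[\log R\mid Z]\in[-\infty,\infty)$, whose positive part is integrable. For every $f$, with the convention $0\cdot(-\infty)=0$,
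$$\mathcal I_j(f)-\mathbb E[f\ell]=\mathbb E\Big[r\log\frac r{\bar rR}\Big]\ge\mathbb E[r-\bar rR]=0.$$
Equality holds at $f=h_j$, so $\mathbb E\ell^+\ge C/2$ by (4). Take $p_j=\ell^+/\mathbb E\ell^+$. ∎

### A.4 Proof of Theorem 2(a)

Say that $f\ge0$ *serves* $j$ if $f=0$ on $\{p_j=0\}$ and $\mathbb E[fp_j]\ge1$.

**Lemma 3.** *Let $L=\max\{1,\lfloor\frac14\log_2N\rfloor\}$. There are at most $N$ nonnegative functions, with sum at most $264N/L$ everywhere, such that each $j\in[N]$ is served by one of them.*

*Proof.* We proceed in rounds. Suppose that $n\ge4L^32^L$ indices are unserved at the start of a round. Let $\mu_j$ be the law with density $p_j$, and let $\mu$ be the average of these $n$ laws. Choose $d_j=d\mu_j/d\mu$ to vanish on $\{p_j=0\}$.

Let $F$ be the sum of the functions added so far in this round, and put $O=\{F\le128n/L\}$. While more than $n/2$ indices are unserved, we will add a function $f$ that serves a nonempty group $G$ of them and satisfies
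$$f=0\text{ outside }O,\qquad f\le2^{L+3},\qquad\int f\,d\mu\le8|G|/L.\tag{8}$$

**Step 1: many indices have room left.** The earlier groups are disjoint, so $\int F\,d\mu\le8n/L$. By Markov's inequality, $\mu(O^c)\le1/16$. Hence at most $n/4$ of the $n$ indices have $\mu_j(O^c)>1/4$. At least $n/4$ unserved indices therefore have $\mu_j(O)\ge3/4$. Call them *active*.

**Step 2: a concentrated index is served alone.** Suppose that some active $j$ has $\mu_j(B)\ge1/4$, where $B=O\cap\{d_j>L/4\}$. Then $f=\mathbf 1_B/\mu_j(B)$ serves $j$. It satisfies (8), since $f\le4$ and $\int f\,d\mu\le4/L$.

**Step 3: otherwise, a group is served together.** Now every active $j$ has $\mu_j(O\cap\{d_j\le L/4\})>1/2$. Put $B_{jl}=O\cap\{d_j\ge l/4\}$. On $O\cap\{d_j\le L/4\}$ we have
$$d_j\le\tfrac14+\tfrac14\sum_{l=1}^L\mathbf 1_{B_{jl}}.$$
Integrating gives $\sum_l\mu(B_{jl})>1$, so $\mu(B_{jl})\ge2^{-l}$ for some $l\in[L]$. A set $\mathcal A$ of at least $n/(4L)$ active indices shares the same $l$.

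Draw $s=\lfloor L/l\rfloor$ indices independently and uniformly from $\mathcal A$. By Jensen's inequality, the expected $\mu$-measure of the intersection of their sets $B_{jl}$ is
$$\int\Big(\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\mathbf 1_{B_{jl}}\Big)^sd\mu\ge2^{-ls}\ge2^{-L}.$$
An index repeats with probability at most $s^2/(2|\mathcal A|)\le2L^3/n\le2^{-L-1}$. Hence some $s$ distinct indices have an intersection $B$ with $\mu(B)\ge2^{-L-1}$. The function $f=4\mathbf 1_B/(l\mu(B))$ serves all of them. It satisfies (8), since $f\le2^{L+3}$ and $\int f\,d\mu=4/l\le8s/L$.

**Step 4: summing the rounds.** At the end of a round, $F\le128n/L+2^{L+3}\le130n/L$. The value of $n$ at least halves in each round, so all rounds together contribute at most $260N/L$.

Fewer than $4L^32^L$ indices remain, and this is at most $4N/L$ because $L^42^L\le N$. Serve each of them by $\mathbf 1\{p_j>0\}$. Every function serves a new index, so there are at most $N$ functions. ∎

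Multiply these functions by $L/(264N)$, and add one environment to make their sum equal to $1$. By (7), this partition has at most $N+1$ environments and margin at least
$$\frac{CL}{528N}\gtrsim\frac{C\log N}N.$$
This proves (a) for $N+1\le K\le N^2$.

For $K>N^2$, put $s=\min\{N,\lfloor\frac12\log_2K\rfloor\}$, and split the features into $\lceil N/s\rceil$ blocks of size at most $s$. Let $E$ record a uniformly chosen block and the values of all witnesses in that block. This uses at most $N\sqrt K\le K$ environments and has margin at least $C/\lceil N/s\rceil\ge Cs/(2N)$. ∎

### A.5 Proof of Theorem 2(b) and (c)

We work with functions that are constant on the cells of Section 5.1. Put $g_j=2h_j-1$. By (4) and (6),
$$|g_j|\le1,\qquad Q_j(g_j)\ge C^2/8.\tag{9}$$

**(b)** Ball's theorem [11] states that for linear functionals $\phi_1,\dots,\phi_N$ on a finite-dimensional real normed space, some $g$ in the unit ball satisfies $|\phi_j(g)|\ge\|\phi_j\|/N$ for all $j$. Apply it with the supremum norm and
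$$\phi_j(g)=\mathbb E[\Delta_jg\,\Delta_jg_j]/\sqrt{Q_j(g_j)}.$$
Cauchy–Schwarz and (9) give $Q_j(g)\ge\phi_j(g)^2\ge C^2/(8N^2)$. By (6), the partition $(\frac{1+g}2,\frac{1-g}2)$ gives $X_j$ penalty at least $Q_j(g)/4\ge C^2/(32N^2)$.

**(c)** Write $Q_j(g)=\|A_jg\|^2$ with a real matrix $A_j$. Identify $\mathbb R^4$ with the quaternions, so that $Q_j(U)=\|a_j\|^2$ for $a_j=A_jU$.

Take a real vector $h$ and $e\in\{\mathbf i,\mathbf j,\mathbf k\}$. Move the vector in cell $i$ along the curve $\exp(th_ie)U_i$ on the unit sphere. With entrywise products and $v_j=A_j(hU)$, the derivatives at $t=0$ are $a_j'=ev_j$ and $a_j''=-A_j(h^2U)$. Also,
$$(\log\|a_j\|)''=\frac{\|a_j'\|^2+\langle a_j,a_j''\rangle}{\|a_j\|^2}-\frac{2\langle a_j,a_j'\rangle^2}{\|a_j\|^4}.$$
The three vectors $ev_j$ are orthogonal and have norm $\|v_j\|$, so $\sum_e\langle a_j,ev_j\rangle^2\le\|a_j\|^2\|v_j\|^2$. Summing the second-order conditions for a local maximum over $e$ gives
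$$\sum_j\frac{Q_j(hU)}{Q_j(U)}\le3\sum_j\frac{\langle a_j,A_j(h^2U)\rangle}{\|a_j\|^2}=3\sum_i\nu_ih_i^2,\tag{10}$$
where the numbers $\nu_i$ do not depend on $h$. Coordinate vectors $h$ show that $\nu_i\ge0$, and $h\equiv1$ shows that $\sum_i\nu_i=N$.

Let $|g|\le1$. Since $g=\sum_l(gU^l)U^l$, we have $Q_j(g)\le4\sum_lQ_j((gU^l)U)$. Apply (10) with $h=gU^l$ and sum over $l$. This yields
$$\sum_j\frac{Q_j(g)}{Q_j(U)}\le12\sum_i\nu_ig_i^2\le12N.$$
Taking $g=g_j$ gives $Q_j(U)\ge C^2/(96N)$. Since $\sum_ke_ke_k^\top=\frac54I$, inequality (6) gives
$$\Pi(X_j,\rho)\ge\tfrac12\sum_kQ_j(\rho_k)=\frac{Q_j(U)}{40}\ge\frac{C^2}{3840N}.$$
A maximizer with finite value exists by compactness, because each $Q_j$ is nonzero.

For $5\le K\le N$, split the features into $s=\lfloor\log_5K\rfloor$ blocks of size at most $\lceil N/s\rceil$. Draw a five-valued environment for each block, and let $E$ be the tuple of these. By data processing, the margin is at least $C^2/(3840\lceil N/s\rceil)$. ∎

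### A.6 Proof of Theorem 3

For $K\ge N+1$, use Theorem 2(a) and the problem of Theorem 1(a), in which each $X_j$ is independent of $Z$. Now let $2\le K\le N$.

**Step 1: upper bound.** Assume $8KC<1$. Put $t=(8KC)^{1/(2K-2)}$ and $a_j=t^{2j-2}/K$ for $j\in[K]$, so that $a_j\ge8C$. Let $Z=(J,\sigma)$, where $\mathbb P(J=j)=a_j$, the remaining mass is at $J=0$, and $\sigma$ is an independent fair sign.

Let $V_j$ be a sign with conditional mean $\sqrt{8C/a_j}\,\sigma\mathbf 1\{J=j\}$, and use the conditional law of $V_1$ for $j>K$. In the resulting problem each $X_j$ is independent of $Z$. Splitting off $\{J=j,\sigma=1\}$ gives $\chi_j\ge4C$.

Fix $\rho$, put $m_k=\mathbb E\rho_k$, and assume that $m_K$ is largest. The $k$th term of $\chi_j$ is at most $8C\min\{a_j/m_k,m_k/a_j\}$. The $K$ intervals $(a_jt,a_j/t)$ are disjoint, so one of them contains none of $m_1,\dots,m_{K-1}$. For that $j$, each of the first $K-1$ terms is at most $8Ct$.

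Since $\sum_k\mathbb E[\rho_kV_j]=0$ and $m_K$ is largest, Cauchy–Schwarz bounds the last term by $K-1$ times the sum of the others. Hence $\chi_j\le8K^2Ct$.

**Step 2: lower bound.** For a random variable $D$ and $m>0$, put $\Psi_m(D)=\mathbb E[|D|\log(1+|D|/m)]$. This is even and convex in $D$, and decreasing in $m$. For $0<u\le1$, rescaling and concavity of the logarithm give
$$\Psi_{um}(uD)=u\Psi_m(D),\qquad\Psi_{m/u}(D)\ge u\Psi_m(D),\qquad\Psi_m(uD)\ge u^2\Psi_m(D).\tag{11}$$
By (5) and bounded shift,
$$(2\kappa)^{-1}\Psi_{\mathbb Ef}(\Delta_jf)\le\mathcal I_j(f)\le2\kappa\Psi_{\mathbb Ef}(\Delta_jf).\tag{12}$$

Put $b=C/(8\kappa)$ and $a_j=\max\{\mathbb Eh_j,b\}$. By (4) and (12), $\Psi_{\mathbb Eh_j}(\Delta_jh_j)\ge2b$. If $a=\mathbb Eh_j<b$, raising the subscript from $a$ to $b$ loses at most
$$\mathbb E|\Delta_jh_j|\log(b/a)\le2a\log(b/a)\le b.$$
Thus $\Psi_{a_j}(\Delta_jh_j)\ge b$ and $a_j\in[b,1]$.

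Put $t=b^{1/(2K-2)}$ and $m_k=t^{2k-1}$ for $k<K$. Assign each $j$ to an index $k$ with $t\le m_k/a_j\le1/t$, and set $f_j=\min\{1,m_k/a_j\}h_j$. Then $\mathbb Ef_j\le m_k$, and (11) gives $\Psi_{m_k}(\Delta_jf_j)\ge tb$.

Draw $x_1,\dots,x_N$ independently and uniformly from $[0,1/N]$. For $k<K$, let $\rho_k$ be the sum of $x_jf_j$ over the indices assigned to $k$, and put $\rho_K=1-\sum_{k<K}\rho_k$. This is a partition, and $\mathbb E\rho_k\le m_k$ for $k<K$.

Let $\beta=1/(3N^2)$. Call $j$ *bad* if $\Psi_{m_k}(\Delta_j\rho_k)<\beta^2tb$ for its assigned $k$. Fix all coefficients except $x_j$. If two values $x,x'$ both make $j$ bad, then evenness, convexity and (11) give
$$\Big(\frac{x-x'}2\Big)^2tb\le\Psi_{m_k}\Big(\frac{x-x'}2\Delta_jf_j\Big)<\beta^2tb.$$
So $j$ is bad with probability at most $2\beta N=2/(3N)$, and some choice of coefficients has no bad index. By (12), its margin is at least
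$$\frac{\beta^2tb}{2\kappa}=\frac{b^{1+1/(2K-2)}}{18\kappa N^4}.\qquad∎$$

### A.7 Proof of Proposition 2

The common refinement of the hard witnesses has positive margin. Among finite hard partitions with positive margin, choose one with the fewest cells, say $B_1,\dots,B_m$.

Merging any two cells $B_a,B_b$ makes the penalty of some feature $j$ vanish. By (6), this means that $\Delta_j\mathbf 1_{B_c}=0$ for $c\notin\{a,b\}$ and $\Delta_j\mathbf 1_{B_a}=-\Delta_j\mathbf 1_{B_b}$. The last two are nonzero, because the original margin is positive. Hence $j$ determines the pair $\{a,b\}$, and $\binom m2\le N$. If $N<\binom{K+1}2$, then $m\le K$.

Conversely, let $Z$ be uniform on $[K+1]$, and index coordinates of $V$ by pairs $a<b$. Choose one pair uniformly and independently of $Z$. Set $V_{ab}=\mathbf 1\{Z=a\}-\mathbf 1\{Z=b\}$ for that pair, and set the other coordinates to zero. Repeat coordinates if $N>\binom{K+1}2$.

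The law of $V$ is symmetric, so Lemma 1 applies. Splitting off $\{Z=a\}$ gives $\chi_{ab}>0$, so Condition 2 holds for some $C>0$. Every hard partition with $K$ environments puts two values $a,b$ together, and then $\chi_{ab}=0$. ∎
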